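# Diversified Ranking on Undirected Graphs: The Exact Guarantee of the Greedy List

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diversified ranking lists are usually built greedily and justified by submodularity: the first $T$ nodes achieve a fraction $1-e^{-T/k}$ of the goodness of the best $k$ nodes. This bound never reaches 1, however long the list is.

We determine the true guarantee on undirected graphs, for the goodness measure that scores both relevance and redundancy by personalized PageRank. For every query and damping factor, the first $T\le \pi^2k/4$ nodes of the exact greedy list achieve the fraction
$$\sin^2\sqrt{T/k}.$$
In particular, **the first $\lceil \pi^2k/4\rceil\approx 2.47k$ nodes are at least as good as the optimal $k$ nodes, for all $k$ at once**. The whole curve is asymptotically tight for the greedy list. The theorem holds for every symmetric positive definite M-matrix with one nonnegative query vector, so it also covers Σ-optimal active learning and forward regression in attractive Gaussian fields.

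For a given target value, a different polynomial-time algorithm uses at most twice the minimum number of nodes, even for a sum over many queries. This replaces the logarithmic factor known for variable selection in Gaussian free fields.

**Keywords:** diversity, ranking, greedy algorithm, personalized PageRank

## 1. INTRODUCTION

A user asks for $k$ relevant and diverse nodes and receives a greedy list. How much is lost against the best possible answer? How much further must the user read before nothing is lost?

Tong, He, Wen, Konuru and Lin [22] made such questions precise. They proposed a submodular goodness measure and showed that a greedy algorithm, DRAGON, achieves $1-1/e$ of its optimum. Two difficulties remain.

The first concerns the *measure*. Their penalty for redundancy looks one step ahead, although their evaluation argues that indirect connections matter too. Among the conferences of an author-conference graph, for example, the penalty vanishes.

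The second concerns the *guarantee*. For general submodular functions, the ratio $1-1/e$ is optimal, and matching the optimum requires a list that is longer by a logarithmic factor, under standard complexity assumptions [8]. The same bounds are routinely used for objectives defined by random walks. They use nothing about the walk beyond diminishing returns.

We address both difficulties on undirected graphs. We let the penalty count walks of all lengths. The resulting measure is a familiar one from Gaussian prediction, and we show that the greedy list does much better on it than submodularity predicts. The contributions are:

- *A guarantee.* Every prefix of the greedy list satisfies the $\sin^2$ bound against every budget (Theorem 2). At $T=k$ this gives $\sin^2 1>0.708$. At $T\ge\pi^2k/4$ there is no loss.
- *A matching construction.* No point of the curve can be improved, including the constant $\pi^2/4$ (Theorem 3).
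- *A second algorithm.* The shortest list that reaches a given target can be approximated within a factor 2, also for sums over several queries (Theorem 4).

Section 2 defines the problems and Section 3 the measure. Section 4 analyzes the greedy list, and Section 5 gives the second algorithm. Sections 6 and 7 contain related work and the conclusion.

## 2. PROBLEM DEFINITIONS

**Table 1: Symbols**

| Symbol | Meaning |
|---|---|
| $W,\ D$ | symmetric weighted adjacency matrix, diagonal degree matrix |
| $n,\ m$ | numbers of nodes and edges |
| $c,\ p,\ r$ | damping factor, query vector, ranking vector |
| $\mathcal C$ | candidates, the nodes that may be returned |
| $\bar{\mathcal S}$ | complement of a node set $\mathcal S$ |
| $g(\mathcal S),\ \Delta(v\mid\mathcal S)$ | goodness, and the gain $g(\mathcal S\cup\{v\})-g(\mathcal S)$ |
| $\mathrm{OPT}_k$ | largest goodness of at most $k$ candidates |
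| $M',\ z_+$ | transpose, $\max(z,0)$ |

The graph is connected and undirected. For $0<c<1$ and a probability vector $p$, personalized PageRank is the solution of $r=cWD^{-1}r+(1-c)p$. Put
$$M=\frac{D-cW}{1-c},\qquad G=M^{-1},\qquad\text{so that}\quad r=DGp. \tag{1}$$

The matrix $M$ is a *Stieltjes matrix*: it is symmetric and positive definite, with nonpositive off-diagonal entries. Principal submatrices of Stieltjes matrices are Stieltjes, and their inverses are entrywise nonnegative [4]. Our approximation guarantees hold for any Stieltjes matrix $M$ and any $p\ge0$. We call (1) the *PageRank case*.

**PROBLEM 1. (Ranking for All Budgets.)**

**Given:** $M$, $p$ and $\mathcal C$;

**Find:** one ordering of $\mathcal C$ whose prefixes compare well with $\mathrm{OPT}_k$ for every $k$.

**PROBLEM 2. (Shortest Sufficient List.)**

**Given:** $M$, one or more nonnegative query vectors, $\mathcal C$, and an attainable target $\tau$;

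**Find:** a smallest $\mathcal S\subseteq\mathcal C$ whose goodness, summed over the queries, is at least $\tau$.

## 3. THE GOODNESS MEASURE

### 3.1 Design Objectives

The measure of [22] is
$$f(\mathcal S)=2\sum_{i\in\mathcal S}r(i)-\sum_{i,j\in\mathcal S}B(i,j)r(j),\qquad B=cWD^{-1}+(1-c)p\mathbf 1'.$$
Suppose the query is an author and the candidates are the conferences of a bipartite graph. Then $B$ vanishes on $\mathcal C\times\mathcal C$, and maximizing $f$ returns the ordinary PageRank list.

We want to keep the form "twice the relevance minus the similarity", and to keep diminishing returns. We also want two conferences with the same authors to count as similar.

### 3.2 The Measure

Let $r_j$ be the ranking vector for the single query node $j$. Set $K(i,j)=D(j,j)\,r_j(i)$, so that $K=DGD$ is symmetric. Each returned node receives the weight that makes the list most useful:
$$g(\mathcal S)=\max_{a}\Big[\,2\sum_{i\in\mathcal S}a(i)r(i)-\sum_{i,j\in\mathcal S}a(i)a(j)K(i,j)\Big].$$
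Substituting $\mu=Da$ gives the form that we use for a general Stieltjes matrix:
$$g(\mathcal S)=\max_{\operatorname{supp}\mu\subseteq\mathcal S}\ \big[\,2\mu'Gp-\mu'G\mu\,\big]. \tag{2}$$

This set function is known under other names. If $X$ is Gaussian with covariance $G$, then $g(\mathcal S)$ is the variance of $p'X$ explained by the variables in $\mathcal S$. Special cases are:

- Σ-optimal active learning [16], where $M$ is a regularized Laplacian and $p=\mathbf 1$;
- subset selection for regression [6] in an attractive Gaussian field, where $p$ indicates the response variable and $\mathcal C$ holds the predictors;
- opinion maximization [10] on an undirected graph with Laplacian $L$ and zero internal opinions, where $M=I+L$ and $p=\mathbf 1$.

In the PageRank case with $p$ proportional to the degrees, $g(\mathcal S)$ is proportional to the probability that the surfer visits $\mathcal S$ before restarting.

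### 3.3 Proofs and Analysis

Let $H_{\mathcal S}$ be the matrix $M(\bar{\mathcal S},\bar{\mathcal S})^{-1}$ padded with zeros. It is entrywise nonnegative, and $H_\emptyset=G$. The following facts are standard (compare [16, 17]).

**THEOREM 1. Properties of $g$.**

*P1: $g(\mathcal S)=p'(G-H_{\mathcal S})p$.*

*P2: The maximizer $\mu$ in (2) is nonnegative, and $g(\mathcal S)=\mu'G\mu$.*

*P3: For $v\notin\mathcal S$, let $\ell=H_{\mathcal S}(:,v)/\sqrt{H_{\mathcal S}(v,v)}\ge0$. Then $H_{\mathcal S\cup\{v\}}=H_{\mathcal S}-\ell\ell'$, and*
$$\Delta(v\mid\mathcal S)=(\ell'p)^2=\frac{(H_{\mathcal S}p)(v)^2}{H_{\mathcal S}(v,v)}.$$

*P4: $g$ is nondecreasing and submodular.*

PROOF. Block inversion gives $H_{\mathcal S}=G-G(:,\mathcal S)G(\mathcal S,\mathcal S)^{-1}G(\mathcal S,:)$. This proves P1, and a further Schur complement step proves P3.

The maximizer satisfies $G\mu=(G-H_{\mathcal S})p$, so
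$$\mu(\mathcal S)=p(\mathcal S)-M(\mathcal S,\bar{\mathcal S})M(\bar{\mathcal S},\bar{\mathcal S})^{-1}p(\bar{\mathcal S})\ge0.$$
Optimality gives $\mu'Gp=\mu'G\mu$, which proves P2.

For P4, take distinct $o,v\notin\mathcal S$. Let $a_o,a_v$ be the square roots of their gains, and let $\chi\in[0,1)$ be their correlation under $H_{\mathcal S}$. By P3, $(H_{\mathcal S\cup\{o\}}p)(v)\ge0$ means $a_v\ge\chi a_o$. Likewise $a_o\ge\chi a_v$. After $v$ is added, the square root of the gain of $o$ is $(a_o-\chi a_v)/\sqrt{1-\chi^2}\le a_o\sqrt{1-\chi^2}\le a_o$. □

## 4. THE GREEDY ALGORITHM

### 4.1 Challenges

The usual analysis shows that each step closes a $1/k$ fraction of the remaining gap. Such an argument cannot close the gap entirely.

We instead follow each optimal node through the whole run. We track its remaining relevance $(H_{\mathcal S}p)(o)$ and its remaining variance $H_{\mathcal S}(o,o)$. Greedy choice ties the two together. As a result, the total amount charged to one optimal node is bounded by a constant times the smallest gain, however many steps are taken.

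### 4.2 The Algorithm

**Algorithm 1** (for Problem 1, with tolerance $0\le\varepsilon<1$)

1. Set $\mathcal S_0=\emptyset$.
2. For $t=1,\dots,|\mathcal C|$, choose $v_t\in\mathcal C\setminus\mathcal S_{t-1}$ whose gain is at least $1/(1+\varepsilon)$ times the largest gain of a candidate. Set $\mathcal S_t=\mathcal S_{t-1}\cup\{v_t\}$.
3. Return $v_1,v_2,\dots$

The exact greedy list is the case $\varepsilon=0$. The algorithm does not depend on $k$.

### 4.3 Proofs and Analysis

**Optimality.** The main result is the following.

**THEOREM 2. Guarantee of the Greedy List.** *Let $M$ be a Stieltjes matrix and $p\ge0$. For all $k\ge1$ and $1\le T\le|\mathcal C|$,*
$$g(\mathcal S_T)\ \ge\ (1-\varepsilon)\,\sin^2\!\Big(\min\big\{\sqrt{T/k},\ \pi/2\big\}\Big)\,\mathrm{OPT}_k .$$
*In particular, the exact greedy list has $g(\mathcal S_T)\ge\mathrm{OPT}_k$ whenever $T\ge\pi^2k/4$.*

Fix $\varphi\in(0,\pi/2]$ and put $\kappa=1/\sin\varphi$. For $y\ge1$ and $x\ge0$, define
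$$b(y)=\Big(1-\kappa\sqrt{1-y^{-2}}\Big)_+,\qquad \beta(y)=\int_y^\infty b(z)\,dz,$$
$$d(y)=y(1-b(y)),\qquad \psi(x,y)=d(y)^2-(d(y)-x)_+^2 .$$
The function $\psi$ is nonnegative and nondecreasing in $x$. Directly from the definitions,
$$d(y)^2\le\kappa^2(y^2-1),\qquad x^2+\psi(x,y)=2d(y)x+(x-d(y))_+^2. \tag{3}$$

We need two more facts:
$$y^2b(y)\text{ is nonincreasing},\qquad 1+\beta(1)=\kappa\varphi. \tag{4}$$
Write $y=\sec\theta$ and $a=\sin\theta$. Where it is positive, $y^2b(y)=(1-\kappa a)/(1-a^2)$. Its derivative in $a$ has the sign of $2a-\kappa(1+a^2)\le0$, which gives the first fact. For the second, integration by parts gives $\beta(1)=\int_0^\varphi(1-\kappa\sin\theta)\,\mathrm d(\sec\theta)=-1+\kappa\varphi$.

The next lemma bounds the charge to one optimal node.

**LEMMA 1. Charge to One Node.** *Let $y_1,\dots,y_T$ have minimum 1. Let $x_t,s_t,u_t$ be nonnegative numbers such that, for $1\le t\le T$,*
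$$s_t=s_{t-1}-x_ty_t,\qquad u_t^2=u_{t-1}^2-x_t^2,\qquad s_{t-1}\le y_tu_{t-1}. \tag{5}$$
*Then*
$$E:=2s_0-u_0^2-\sum_t\psi(x_t,y_t)\ \le\ \kappa^2\varphi^2 .$$

PROOF. If $s_0\le u_0$, then $E\le2u_0-u_0^2\le1\le\kappa^2\varphi^2$. So assume $s_0>u_0$.

*Step 1: stop when $s=u$.* Some $y_t$ equals 1, so by (5) there is a first index $j\ge1$ with $s_j\le u_j$. Discard the steps after $j$. Then lower $x_j$ to the smallest $x\ge0$ with
$$s_{j-1}-xy_j\le\sqrt{u_{j-1}^2-x^2},$$
and update $s_j,u_j$ by (5). Neither change decreases $E$. The displayed inequality fails at $x=0$, so by continuity we now have $s_j=u_j$.

Moreover $u_j>0$. Indeed, $u_{j-1}<s_{j-1}\le y_ju_{j-1}$ forces $u_{j-1}>0$. The left side of the displayed inequality is at most $y_j(u_{j-1}-x)$, so the inequality already holds for $x$ slightly below $u_{j-1}$.

Hence $\gamma_t=s_t/u_t$ is defined for $0\le t\le j$, with $\gamma_t\ge1$ and $\gamma_j=1$.

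*Step 2: a potential.* We claim that for $1\le t\le j$,
$$u_t\beta(\gamma_t)-u_{t-1}\beta(\gamma_{t-1})\ \ge\ b(y_t)\,x_ty_t. \tag{6}$$
Write $u,\gamma$ for the values before the step and $\bar u,\bar\gamma$ for those after it, and drop the index on $x,y$. By (5), $y\ge\gamma$ and
$$u\gamma-\bar u\bar\gamma=xy\ge x\gamma .$$
Since $u-x\le\bar u$, this gives $\bar\gamma\le\gamma$. Squaring it and using $x^2=u^2-\bar u^2$ gives
$$2u\gamma\le\bar u\,(\bar\gamma+\gamma^2/\bar\gamma). \tag{7}$$
The monotonicity in (4) implies
$$b(y)\le b(\gamma),\qquad \beta(\gamma)\le\gamma b(\gamma),\qquad \beta(\bar\gamma)-\beta(\gamma)\ge b(\gamma)\,(\gamma^2/\bar\gamma-\gamma).$$
Therefore
$$\begin{aligned}
\bar u\beta(\bar\gamma)-u\beta(\gamma)
&=\bar u\big(\beta(\bar\gamma)-\beta(\gamma)\big)-(u-\bar u)\beta(\gamma)\\
&\ge b(\gamma)\,(\bar u\gamma^2/\bar\gamma-u\gamma)\\
&\ge b(\gamma)\,(u\gamma-\bar u\bar\gamma)\ \ge\ b(y)\,xy,
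\end{aligned}$$
where the third line uses (7). This proves (6).

*Step 3: sum.* By (3), $2xy-x^2-\psi(x,y)\le2b(y)xy$. Using (5), (6) and (4) in turn,
$$\begin{aligned}
E&=2s_j-u_j^2+\sum_{t\le j}\big(2x_ty_t-x_t^2-\psi(x_t,y_t)\big)\\
&\le2u_j-u_j^2+2u_j\beta(1)\ =\ 2\kappa\varphi\,u_j-u_j^2\ \le\ \kappa^2\varphi^2. \qquad\square
\end{aligned}$$

PROOF of Theorem 2. Let $\varphi=\min\{\sqrt{T/k},\pi/2\}$. Write $H_t=H_{\mathcal S_t}$. Let $\ell_t$ be the vector of P3 at step $t$, and put $y_t=\ell_t'p\ge0$. Then
$$G=\sum_{t\le T}\ell_t\ell_t'+H_T,\qquad g(\mathcal S_T)=\sum_{t\le T}y_t^2. \tag{8}$$
If some $y_t$ is 0, every candidate has gain 0 at that step, and P4 gives $g(\mathcal S_T)=g(\mathcal C)$. Otherwise, rescale $p$ so that $\min_{t\le T}y_t=1$.

Let $\mathcal O$ attain $\mathrm{OPT}_k$, and let $\mu\ge0$ be its maximizer in (2). For $o\in\mathcal O$, put
$$x_{o,t}=\mu(o)\ell_t(o),\qquad s_{o,t}=\mu(o)(H_tp)(o),\qquad u_{o,t}=\mu(o)\sqrt{H_t(o,o)+\varepsilon G(o,o)}.$$
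These numbers are nonnegative, and P3 gives the two equalities in (5). The choice of $v_t$ gives
$$(H_{t-1}p)(o)^2\le(1+\varepsilon)\,y_t^2H_{t-1}(o,o).$$
This also holds when $o\in\mathcal S_{t-1}$, because then both sides vanish. Since $H_{t-1}(o,o)\le G(o,o)$, the inequality in (5) follows. Lemma 1 therefore gives $E_o\le\kappa^2\varphi^2$ for each $o\in\mathcal O$.

Let $w_t=\mu'\ell_t=\sum_ox_{o,t}$ and $d_t=d(y_t)$. As $x_{o,t}$ and $d_t$ are nonnegative, $\sum_o(x_{o,t}-d_t)_+\le(w_t-d_t)_+$. Hence, by (3),
$$w_t^2=2d_tw_t+(w_t-d_t)^2-d_t^2\ \ge\ \sum_o\big(x_{o,t}^2+\psi(x_{o,t},y_t)\big)-d_t^2 .$$
Also $\mu'H_T\mu\ge\sum_o\mu(o)^2H_T(o,o)$, because $H_T$ and $\mu$ are nonnegative. Adding these inequalities according to (8) gives
$$\mu'G\mu\ \ge\ \sum_o\Big(\mu(o)^2G(o,o)+\sum_t\psi(x_{o,t},y_t)\Big)-\sum_td_t^2 .$$

We substitute this into $g(\mathcal O)=2\sum_os_{o,0}-\mu'G\mu$ and obtain
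$$g(\mathcal O)\le\sum_td_t^2+\sum_oE_o+\varepsilon\sum_o\mu(o)^2G(o,o).$$
The last sum is at most $\mu'G\mu=g(\mathcal O)$. By (3), (8) and $k\varphi^2\le T$,
$$(1-\varepsilon)\,g(\mathcal O)\le\kappa^2\big(g(\mathcal S_T)-T\big)+k\kappa^2\varphi^2\le\kappa^2g(\mathcal S_T).\qquad\square$$

**Tightness.** The bound is approached on complete bipartite graphs, with no ties to break.

**THEOREM 3. Tightness of the Curve.** *Fix a rational $\alpha\in(0,\pi^2/4)$. For all large $k$ with $T=\alpha k$ an integer, there is a PageRank instance (a weighted graph, a damping factor and a query, with every node a candidate) on which the exact greedy list has*
$$g(\mathcal S_T)\le\big(\sin^2\sqrt\alpha+o(1)\big)\,\mathrm{OPT}_k\qquad(k\to\infty).$$

PROOF. Let $\varphi=\sqrt\alpha$. For $1\le j\le T$, define
$$\theta_j=\varphi\,\frac{T+1-j}{T},\qquad h_j=\frac{\tan\theta_j}{k\varphi}.$$
For $1\le j\le T+1$, define
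$$V_j=1+k\sum_{i=j}^Th_i^2,\qquad \rho_j=\prod_{i<j}(1-h_i).$$
For large $k$ we have $0<h_j<1$, so $V_j$ and $\rho_j$ are positive and strictly decreasing. Comparison with an integral gives, for $j\le T$,
$$V_j=1+\frac1T\sum_{i\ge j}\tan^2\theta_i\ \ge\ 1+\frac{\tan\theta_j-\theta_j}{\varphi}\ \ge\ kh_j. \tag{9}$$

*The instance.* The nodes are a set $\mathcal O$ of size $k$ and $T$ decoys $1,\dots,T$. The matrix $M$ has unit diagonal. Its only other nonzero entries are $M(o,j)=M(j,o)=-z_j/k$ for $o\in\mathcal O$ and decoys $j$. Here
$$z_j=\frac{kh_j}{\sqrt{V_jV_{j+1}}},\qquad p(j)=\rho_j\,\frac{V_j-kh_j}{\sqrt{V_jV_{j+1}}},\qquad p(o)=\rho_{T+1}.$$
By (9), $p\ge0$. From $V_j-V_{j+1}=kh_j^2$ we get
$$\frac{z_j^2}{k}=\frac1{V_{j+1}}-\frac1{V_j},\qquad \frac{z_jp(j)}k=\frac{\rho_j}{V_j}-\frac{\rho_{j+1}}{V_{j+1}}. \tag{10}$$

*The greedy run.* Let $\mathcal S=\{1,\dots,t-1\}$ with $t\le T$, and let $H=H_{\mathcal S}$. Eliminating the remaining decoys from $M(\bar{\mathcal S},\bar{\mathcal S})$ leaves, by (10), the Schur complement
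$$I-(1-1/V_t)\,\mathbf 1\mathbf 1'/k$$
on $\mathcal O$. Its eigenvalues are 1 and $1/V_t$. The case $t=1$ shows that $M$ is positive definite. Using (10) again, for $o\in\mathcal O$ and $j\ge t$,
$$(Hp)(o)=\rho_t,\qquad H(o,o)=1+(V_t-1)/k,$$
$$(Hp)(j)=p(j)+z_j\rho_t,\qquad H(j,j)=1+z_j^2V_t/k .$$
So every $o\in\mathcal O$ has gain below $\rho_t^2$, while
$$\frac{\Delta(j\mid\mathcal S)}{\rho_t^2}=\frac{(p(j)/\rho_t+z_j)^2}{1+z_j^2V_t/k}.$$
For $j=t$, the numerator and denominator both equal $V_t/V_{t+1}$. For $j>t$ the ratio is below 1, because $\rho_t>\rho_j$ and $V_t>V_j$. The algorithm therefore picks decoy $t$, with gain $\rho_t^2$.

*The values.* Since $h_j=(\varphi/T)\tan\theta_j$, Riemann sums give $\rho_j=\cos\varphi/\cos\theta_j+O(1/k)$ uniformly in $j$, and $V_1\to\tan\varphi/\varphi$. Hence
$$\frac{g(\mathcal S_T)}k=\frac1k\sum_{j\le T}\rho_j^2\to\varphi\sin\varphi\cos\varphi,\qquad \frac{g(\mathcal O)}k=\frac{\mathbf 1'G(\mathcal O,\mathcal O)^{-1}\mathbf 1}{k}=\frac1{V_1}\to\frac{\varphi}{\tan\varphi}.$$
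The ratio of the two limits is $\sin^2\varphi$.

*PageRank form.* The matrix $N=I-M$ is nonnegative and irreducible. Its Perron eigenvalue $c$ lies in $(0,1)$, since $M$ is positive definite. Let $R$ be the diagonal matrix holding a positive Perron vector, and set $W=RNR/c$. Then $D=R^2$ and $D-cW=RMR$. Replacing $(M,p)$ by $(RMR,Rp)$ leaves $g$ unchanged. Multiplying $M$ or $p$ by a positive constant only rescales $g$. So the instance has the form (1). □

**Time Complexity.** By P3, the exact list takes $O(n^3)$ arithmetic operations. For $\varepsilon>0$, an implementation in the style of [14] is nearly linear in the size of the graph.

**LEMMA 2. Time Complexity.** *In the PageRank case with $\varepsilon>0$, one can compute in $\tilde O(Tm/\varepsilon^2)$ arithmetic operations a list of $T$ nodes whose prefixes, with high probability, all satisfy the bound of Theorem 2. The notation hides powers of the logarithms of $n$, $1/\varepsilon$, $1/(1-c)$, the ratio of extreme edge weights, and $p'Gp/\mathrm{OPT}_1$.*

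PROOF. The matrix $M(\bar{\mathcal S},\bar{\mathcal S})$ is a grounded Laplacian, and $H_{\mathcal S}(v,v)$ is the effective resistance from $v$ to the ground. All these resistances can be estimated within a factor $1\pm\varepsilon/10$ in time $\tilde O(m/\varepsilon^2)$ [20].

A solver [21] finds $H_{\mathcal S}p$ with relative energy-norm error $\delta$ in time $\tilde O(m\log(1/\delta))$. By Cauchy–Schwarz, this perturbs the square root of each gain by at most $\delta\sqrt{p'Gp}$. Take $\delta=(\varepsilon/20)\sqrt{\varepsilon\,\mathrm{OPT}_1/(n\,p'Gp)}$.

While the largest gain is at least $\varepsilon\,\mathrm{OPT}_1/n$, the node with the largest estimate is a valid choice in Algorithm 1. Once the largest gain is smaller, P4 gives $g(\mathcal S)\ge\mathrm{OPT}_k-\varepsilon\,\mathrm{OPT}_1\ge(1-\varepsilon)\mathrm{OPT}_k$ for every $k$. □

### 4.4 Discussion - Comparisons

**Table 2: Guarantees against the best $k$ nodes**

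| Method | Measure | Ratio with $k$ nodes | Nodes sufficient for ratio 1 |
|---|---|---|---|
| DRAGON [22] | $f$ | $1-1/e$ | not considered |
| Greedy, by submodularity [16, 17, 19, 23] | $g$, any number of queries | $1-1/e$ | $k$ times a logarithmic factor |
| Exact greedy, Theorems 2 and 3 | $g$, one query | $\sin^21$ (tight) | $\lceil\pi^2k/4\rceil$ (tight constant) |
| Theorem 4, given the target | $g$, any number of queries | not considered | $2k$ |

The first row concerns a different measure, and DRAGON also handles directed graphs. Our theorems make no claim about $f$.

## 5. A SHORTER LIST FOR A GIVEN TARGET

Theorem 2 solves Problem 2 for one query with $\lceil\pi^2k^*/4\rceil$ nodes, where $k^*$ is the optimum. We now give up the greedy order to obtain a better factor. In this section $g$ is the sum of (2) over any finite family of nonnegative queries.

**THEOREM 4. Factor Two.** *For a rational Stieltjes matrix, rational nonnegative queries and a rational target $\tau\le g(\mathcal C)$, a deterministic polynomial-time algorithm finds $\mathcal S\subseteq\mathcal C$ with $g(\mathcal S)\ge\tau$ and $|\mathcal S|\le2k^*$.*

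With the unit vectors as queries, Problem 2 asks for the fewest observations that bring the total prediction variance of a Gaussian free field down to a target. Mahalanabis and Štefankovič [17] posed this problem and obtained a factor logarithmic in $n$ and in the ratio of extreme edge weights.

We first select nodes fractionally. For $q\ge0$ supported on $\mathcal C$, let $Q=\operatorname{diag}(q)$ and $H=(M+Q)^{-1}$, which is entrywise nonnegative. With sums running over the queries, define
$$\Phi(q)=\sum_pp'(G-H)p,\qquad x(v)=q(v)H(v,v),\qquad \sigma(v)=\sum_p\frac{\big((H+HQH)p\big)(v)^2}{H(v,v)}.$$
Here $\Phi$ is the fractional goodness, $\mathbf 1'x$ is the fractional size, and $\sigma$ is a score.

**LEMMA 3. Certificate.** *Every $\mathcal O$ satisfies $g(\mathcal O)\le\Phi(q)+\sum_{o\in\mathcal O}\sigma(o)-\frac12x'\sigma$.*

PROOF. By additivity we may take one query. Let $\mu\ge0$ be the maximizer for $\mathcal O$. Put $z=QHp$ and $\xi=(H+HQH)p$. The matrix $G-H=GQH$ is positive semidefinite, so
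$$\mu'G\mu\ge\sum_o\mu(o)^2H(o,o)+2\mu'(G-H)z-z'(G-H)z .$$
Since $Gp-(G-H)z=\xi$, maximizing over each $\mu(o)$ gives
$$g(\mathcal O)\le z'(G-H)z+\sum_o\sigma(o).$$

Let $X=H^{1/2}QH^{1/2}$, whose eigenvalues lie in $[0,1)$, and let $h=H^{1/2}p$. Then $G-H=H^{1/2}X(I-X)^{-1}H^{1/2}$ and $H^{1/2}z=Xh$. Hence
$$\Phi(q)-z'(G-H)z=h'X(I+X)h\ge\tfrac12h'X(I+X)^2h=\tfrac12\xi'Q\xi=\tfrac12x'\sigma.\qquad\square$$

**LEMMA 4. Fractional Solution.** *Suppose some $\mathcal O\subseteq\mathcal C$ of size $k\ge1$ has $g(\mathcal O)\ge\tau$. Given $k$ and $\delta\in(0,1)$, one can find $q$, positive on $\mathcal C$, with $\mathbf 1'x\le2k+1$ and $\Phi(q)\ge\tau-\delta$. The time is polynomial in the input length and $\log(1/\delta)$.*

PROOF. Let $\eta=1/(16nk)$. Start with $q=1$ on $\mathcal C$, and repeat:

- If $\mathbf 1'x>2k+1$, divide $q$ by $1+\eta$ (a *down step*).
- Otherwise, if $\Phi(q)\ge\tau-\delta$, stop.
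- Otherwise, multiply each $q(v)$ by $1+\eta\hat\sigma(v)$ (an *up step*). Here $\hat\sigma(v)$ is $\sigma(v)/\max_{\mathcal C}\sigma$, rounded down to a multiple of $\eta$.

The function $\Lambda(q)=\ln\det(I+QG)$ is nonnegative and concave, with partial derivatives $H(v,v)$. Consider the potential
$$\Psi=\sum_{o\in\mathcal O}\ln q(o)-\Lambda(q)/2 .$$
A down step raises $\Psi$ by at least $\frac{\eta}{1+\eta}(k+\frac12)-k\eta\ge\eta/4$.

Before an up step, Lemma 3 gives $\sum_o\sigma(o)-\frac12x'\sigma>\delta$. So $\max_{\mathcal C}\sigma>\delta/k$. By concavity and $\ln(1+a)\ge a-a^2/2$ for $a\ge0$, the step lowers $\Psi$ by at most $2k\eta^2$, rounding included.

Next we bound $q$. The matrix $QH=I-MH$ has norm at most $\Gamma=1+\|M\|\|G\|$, and $H(v,v)\ge1/(M(v,v)+q(v))$. Therefore
$$\sigma(v)\le4\Gamma^4\,\frac{M(v,v)+q(v)}{q(v)^2}\sum_p\|p\|^2 .$$
When this is below $\eta\delta/k$, an up step leaves $q(v)$ unchanged. So $\ln q(v)\le J$ throughout, for some $J$ polynomial in the input length and $\log(1/\delta)$.

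Suppose there have been $N_u$ up steps and $N_d$ down steps. Each up step multiplies some coordinate by $1+\eta$. Considering $\sum_{v\in\mathcal C}\ln q(v)$ gives $N_u\le nN_d+2nJ/\eta$. Let $\Lambda_0$ be the initial value of $\Lambda$. Since $\Psi\le kJ$,
$$kJ+\Lambda_0/2\ \ge\ \eta N_d/4-2k\eta^2N_u\ \ge\ \eta N_d/8-J/4 .$$
So the number of steps is polynomial. Each step adds $O(\log n)$ bits to each coordinate of $q$. □

**LEMMA 5. Rounding without Loss.** *Let $q$ be rational and positive on $\mathcal C$, and let $j<|\mathcal C|$ be an integer with $\mathbf 1'x\le j$. In polynomial time one can find $\mathcal S\subseteq\mathcal C$ with $|\mathcal S|=j+1$ and $g(\mathcal S)\ge\Phi(q)$.*

PROOF. Give $\mathcal S$ the weight $\omega(\mathcal S)=\det G(\mathcal S,\mathcal S)\prod_{v\in\mathcal S}q(v)$. Expand $\det(I+tQG)$ and $\det(I+tQ(G+Gpp'G))$ in principal minors. Apply the matrix determinant lemma and sum over the queries. This gives
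$$\sum_{\mathcal S}t^{|\mathcal S|}\omega(\mathcal S)=\det(I+tQG),\qquad \sum_{\mathcal S}t^{|\mathcal S|}\omega(\mathcal S)g(\mathcal S)=\det(I+tQG)\,\Phi(tq). \tag{11}$$

Let $\lambda_i$ be the eigenvalues of $G^{1/2}QG^{1/2}$. Then $\Phi(tq)=\sum_ia_i\,t\lambda_i/(1+t\lambda_i)$ for some $a_i\ge0$. Let $Z_i$ be independent Bernoulli variables with means $\lambda_i/(1+\lambda_i)$, and let $Z=\sum_iZ_i$. Then $\mathbb EZ=\mathbf 1'x\le j$. By (11), the $\omega$-average of $g$ over sets of size $j+1$ is
$$\sum_ia_i\Pr(Z_i=1\mid Z=j+1).$$

A sum of independent Bernoulli variables is unimodal, and each mode differs from its mean by less than 1 [5]. Thus $\Pr(Z-Z_i=j)\ge\Pr(Z-Z_i=j+1)$. Bayes' rule gives $\Pr(Z_i=1\mid Z=j+1)\ge\Pr(Z_i=1)$. So the average is at least $\Phi(q)$.

Now fix the nodes one at a time by conditional expectations. To exclude a node, set its $q(v)$ to 0 in (11). To include a set $\mathcal I$, multiply its coordinates by a variable $s$ and take the coefficient of $t^{j+1}s^{|\mathcal I|}$. Interpolation computes these coefficients in polynomial time. □

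PROOF of Theorem 4. All values $g(\mathcal S)$ are rationals of polynomial bit length. So we can choose $\delta$, with $\log(1/\delta)$ polynomial, such that $g(\mathcal S)\ge\tau-\delta$ implies $g(\mathcal S)\ge\tau$. If $k$ nodes reach the target, Lemmas 4 and 5 reach it with $2k+2$ nodes. (If $|\mathcal C|\le2k+2$, take $\mathcal C$.)

To save two nodes, first test all sets of size at most 2. Then run the procedure for every $k\le n$ and every pair $\mathcal F\subseteq\mathcal C$, on the matrix $M(\bar{\mathcal F},\bar{\mathcal F})$, the queries $p(\bar{\mathcal F})$ and the target $\tau-g(\mathcal F)$. By P1, the goodness of $\mathcal S$ in this instance is $g(\mathcal S\cup\mathcal F)-g(\mathcal F)$. Abort any run that exceeds the step bound of Lemma 4, and return the smallest feasible set $\mathcal S\cup\mathcal F$ found. When $\mathcal F$ lies in an optimal set and $k=k^*-2$, the result has at most $2+2(k^*-2)+2=2k^*$ nodes. □

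## 6. RELATED WORK

**Diversified Ranking on Graphs.** Early methods modify the random walk by absorption [25] or reinforcement [18]. Tong et al. [22] introduced the optimization formulation from which we start. Later measures reward neighborhood coverage [13, 15], and their guarantees also come from submodularity.

**Selection in Gaussian Fields.** This is the closest earlier work. Submodularity of variance reduction, with the resulting greedy bounds, appears in Das and Kempe [6] for regression without suppressor variables, and in [16, 17] for Gaussian fields on graphs. Fornace and Lindsey [9] use it for Nyström approximation of inverse Laplacians. We know of no earlier exact analysis of the greedy algorithm for (2), and of no earlier constant factor for Problem 2 on general graphs.

**Set-level Optimization.** The bound $1-e^{-T/k}$ and the logarithmic covering bound go back to [19] and [23]. Charging separately to each optimal element follows the spirit of dual fitting [12]. In sparse optimization, extra variables are known to compensate for inexact search under restricted condition number assumptions [3, 24]. Our approximation bounds use sign conditions instead and do not depend on conditioning.

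**Determinantal Sampling.** Identities like (11), and their use with conditional expectations, are known from volume sampling [7, 11]. On graphs, such distributions describe the roots of random spanning forests [2]. The bounds in [7, 11] compare with the best low-rank approximation and lose a factor in the error. Lemma 3 compares with the best set of nodes. The iteration in Lemma 4 is a multiplicative weights scheme [1].

## 7. CONCLUSION

On undirected graphs, with redundancy measured by personalized PageRank, the worst case of the exact greedy list is the curve $\sin^2\sqrt{T/k}$, up to $T=\pi^2k/4$ (Theorems 2 and 3). A user who reads $\lceil\pi^2k/4\rceil$ entries loses nothing against the optimal top-$k$ answer. When the target is known, $2k$ nodes suffice, even for many queries (Theorem 4). We have not determined whether the same curve governs the greedy list for several queries, or whether the factor 2 is optimal.
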